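# ACCELERATION WITHOUT CONVEXITY: A NESTED TRUST REGION METHOD FOR SEMI-ALGEBRAIC AND ANALYTIC FUNCTIONS WITH LIPSCHITZ GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-monotone adaptive method built from nested trust regions is proposed for unconstrained optimization. It uses function values, gradients and a Lipschitz constant $L$ of the gradient. If the objective is semi-algebraic and bounded below, with initial gap $D_0$, the method reaches gradient norm $\epsilon$ within $C(1+\sqrt{LD_0}/\epsilon)$ gradient evaluations, with logarithmically many function values per gradient. This is the order known for convex functions, although no convexity is assumed. The constant $C$ is not explicit. It depends on the dimension and on the number and degrees of the polynomials describing the objective, but not on their coefficients. For semi-algebraic or real analytic objectives with a compact level set, the restarted method converges to a stationary point and doubles the exponent of the classical sublinear Łojasiewicz rate. The proof shows that such functions have Lipschitz descent fields outside a bounded number of bands of function values.

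**Keywords:** trust region, non-monotone, curved valley, acceleration, semi-algebraic function, Lipschitz selection.

**2020 AMS Subject Classification:** 90C26; 90C60; 65K05; 03C64.

## 1. Introduction

We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable and may be nonconvex. The following notation is used.

(1): $\|\cdot\|$ is the Euclidean norm, $g=\nabla f$, and $x_0$ is the starting point;

(2): $\Omega=\{x: f(x)\le f(x_0)\}$, $f_*=\inf f$ and $D_0=f(x_0)-f_*$;

(3): $L>0$ is a Lipschitz constant of $g$ on $\Omega$, and $\ell=2L$.

Narrow curved valleys have motivated many algorithms for (1). Non-monotone rules (see [13, 28]) let the iterates leave the valley floor, and conic models (see [7]) account for rapidly changing curvature. Zhao (see [29]) combined both with a filter and an adaptive radius, and reported gains on some ill-conditioned problems. The theory in [29] concerns stationarity in the limit and the final local rate. It does not say how the work grows as the valley narrows. We ask whether a method using only values and gradients can follow a curved valley as efficiently as an accelerated method follows a convex one.

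For convex functions, $O(\sqrt{LD_0}/\epsilon)$ gradients suffice to obtain $\|g\|\le\epsilon$, and this is optimal for deterministic first-order methods in high dimension (see [4, 18]). For general nonconvex functions, the optimal dimension-free order is the square, $LD_0/\epsilon^2$ (see [3]). Lipschitz second or third derivatives lower the exponent of $1/\epsilon$ only to $7/4$ or $5/3$ (see [2, 30]). The Polyak–Łojasiewicz inequality does not permit dimension-free acceleration either (see [27]). The convex order is known for all smooth functions of two variables (see [16]). Accelerated rates are also known when the negative gradient aims at a minimizer (see [14, 15]), a condition which a curved valley need not satisfy.

A second line of work assumes that $f$ is semi-algebraic or analytic. Gradient trajectories in a bounded set then have bounded length (see [6, 19]), and the smallest gradient norm of steepest descent is $o(1/k)$ (see [17]). If the limit has Łojasiewicz exponent $\theta\in(1/2,1)$, the standard bound on the function gap is $O(k^{-1/(2\theta-1)})$, both for descent methods and for inertial methods (see [12, 22]). For convex functions, restarted acceleration doubles this exponent (see [25]). To our knowledge, the doubled exponent has not been proved for general nonconvex semi-algebraic functions with Lipschitz gradient.

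In this paper we show that semi-algebraic structure can replace convexity in these accelerated bounds. Let $f$ be semi-algebraic and bounded below, with $g$ Lipschitz on $\Omega$. We obtain the following numbers of gradient evaluations:

- $C(1+\sqrt{LD_0}/\epsilon)$ to reach $\|g\|\le\epsilon$;
- $C\sqrt{LR/\epsilon}$ for the same task, if $\Omega$ lies in a ball of known radius $R$ and $\epsilon<2LR$;
- $C(1+\sqrt{L/\sigma})$ for each halving of the gradient tolerance, under the Polyak–Łojasiewicz inequality with constant $\sigma$.

Here $C$ depends only on $n$ and on the number and degrees of the defining polynomials. Changing their coefficients to narrow a valley or sharpen its turns does not change $C$. When $\Omega$ is compact we also obtain the rate $O(k^{-2/(2\theta-1)})$, and this result covers real analytic functions as well.

The proof has two parts. First, a simple cycle of line searches accelerates whenever *some* slowly varying descent field exists, even though the field is unknown. Second, such a field exists outside a bounded number of bands of function values, at every scale. The exceptional bands are crossed recursively in smaller trust regions.

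Several ingredients are borrowed. Accumulating gradients after line searches goes back at least to Wolfe (see [26]). Bisection replaces convexity in [15], changing comparison directions appear in [5], and accumulated quadratic penalties are used for convex problems in [1, 20]. Our descent fields are quantitative versions of Palais' pseudo-gradient fields (see [23]). Their closest relatives in real geometry are the vector fields of Lipschitz stratifications (see [21, 24]). We construct them by combining Kurdyka's idea of following a curve of worst points (see [19]) with a selection theorem of Fefferman and Shvartsman (see [11]).

Section 2 describes the algorithm, and Section 3 proves its convergence and complexity. Section 4 gives examples and a dimension-free bound for convex functions in unknown coordinates. Section 5 contains conclusions and limitations.

## 2. Motivation and New Algorithm

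Near the floor of a narrow valley, the direction of the gradient changes over very short distances. The direction of the valley usually changes much more slowly. We first measure this slower change and then give a method whose cost depends on it.

### 2.1. Guides and the Bending Number

**Definition 2.1.** *Let $G$ be continuously differentiable, $S\subset R^n$ and $w,\rho>0$. A $(w,\rho)$-guide for $G$ on $S$ is a map $\xi:S\to R^n$ such that, for all $x,y\in S$,*

$$\|\xi(x)-\xi(y)\|\le\|x-y\|,\qquad \|\xi(x)\|\le\rho,\qquad \nabla G(x)^T\xi(x)\ge 20w. \tag{2}$$

Guides are used only in the analysis. The algorithm works with *penalized functions*

$$G(x)=f(x)+\frac{\mu}{2}\|x-z\|^2+c,\qquad \mu\ge0,\quad c\ge0,\quad z\in R^n. \tag{3}$$

Adding another such quadratic term preserves the form (3). We call $G$ *admissible* if $\mu\le L$. In that case $\nabla G$ is $\ell$-Lipschitz on $\Omega$.

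**Definition 2.2.** *Let $G$ be a penalized function, $B$ a closed ball of radius $\Delta>0$, and $w>0$. A number $v$ is a bend of $(G,B,w)$ if $G$ has no $(w,2\Delta)$-guide on the band*

$$S(v)=\{x\in\Omega\cap B:\ v-w\le G(x)\le v\}. \tag{4}$$

*The bending number $\beta$ of $(f,\Omega)$ is the least positive integer such that no triple $(G,B,w)$ has more than $\beta$ bends at mutual distances at least $w$. If there is no such integer, $\beta=\infty$.*

Shrinking $\Omega$ cannot increase $\beta$. Convex functions have $\beta\le21$ in every dimension. Indeed, let $x_B$ minimize $G$ on $B$. The band is empty for $v<G(x_B)$, and $\xi(x)=x-x_B$ is a guide for $v\ge G(x_B)+21w$.

### 2.2. The Inner Cycle

The inner cycle tries to reduce $G$ by $w$ using at most $m$ gradients.

**Algorithm 2.3** {Cycle$(G,x,w,m)$}

Step 0: **Initialization.** Set $u_0=x$, $d_0=0$, $i=0$.

Step 1: **Search.** Let
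$$\phi(t)=G(u_i+td_i)-G(u_i)+tw/m.$$
If $\phi(m)\le0$, set $t_i=m$. Otherwise bisect $[a,b]=[0,m]$ exactly $\lceil\log_2(3m^2)\rceil$ times, keeping $\phi(a)\le0<\phi(b)$, and set $t_i=a$.

Step 2: **Update.** Set
$$y_i=u_i+t_id_i,\qquad p_i=\nabla G(y_i)/\ell,\qquad u_{i+1}=y_i-p_i,\qquad d_{i+1}=d_i-p_i.$$

Step 3: **Test.** If $G(u_{i+1})\le G(x)-w$, report *success* and return $u_{i+1}$. Otherwise, if $i=m-1$, report *failure*. Otherwise set $i:=i+1$ and go to Step 1.

### 2.3. The Nested Trust Region Algorithm {NTR}

The next procedure seeks either a decrease $h$ or a gradient of norm at most $e$. The positive integer $M$ is the current estimate of $\beta$ and is shared by all nested calls.

**Algorithm 2.4** {Region$(F,z,h,e)$}

Step 1: **Immediate cases.** If $\|\nabla F(z)\|\le e$, return $z$. Otherwise, if $2\ell h\le e^2$, return $z-\nabla F(z)/\ell$.

Step 2: **Form the trust region.** Set $x=z$, $\nu=0$ and
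$$\Delta=\frac{4h}{e},\qquad G=F+\frac{h}{\Delta^2}\|\cdot-z\|^2,\qquad w=\frac{h}{16M^2},\qquad m=\left\lceil\frac{\Delta}{2}\sqrt{\ell/w}\right\rceil .$$

Step 3: **Compute a trial point.** Run Cycle$(G,x,w,m)$.

(a) If it succeeds, let $x^+$ be its output.

(b) If it fails and some $y_i$ satisfies $\|y_i-z\|>\Delta$, return the first such $y_i$.

(c) Otherwise set $\nu:=\nu+1$. If $\nu>M$, *interrupt* all active calls of Region. If $\nu\le M$, set $x^+=$ Region$(G,x,w,e/2)$.

Step 4: **Return or continue.** If $G(x^+)>G(x)-w$ or $G(x^+)\le G(z)-h$, return $x^+$. Otherwise set $x:=x^+$ and go to Step 3.

**Algorithm 2.5** {NTR}

Step 0: **Initialization.** Given $x_0$, $L$ and $\epsilon>0$, set $x=x_0$, $h=\epsilon^2/\ell$, $M=1$.

Step 1: **Solve the subproblem.** Call Region$(f,x,h,\epsilon)$. If it is interrupted, set $M:=2M$ and repeat Step 1. Otherwise replace $x$ by its output.

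Step 2: **Test for termination.** If $\|g(x)\|\le\epsilon$, stop.

Step 3: **Enlarge the trust region.** Set $h:=4h$ and go to Step 1.

**Remark 2.6.**

(1): A failed cycle in case (c) opens a new region of radius $\Delta/(8M^2)$. The old region is restored when the nested call returns.

(2): The method is non-monotone in $f$. The value of the current penalized function, which is an upper bound for $f$, serves as the reference value.

(3): Each evaluation requires $O(n)$ additional arithmetic, and each level of nesting requires $O(n)$ storage. No algebraic description of $f$ is used.

## 3. Convergence Analysis

We make the following assumptions.

**A1.** The function $f:R^n\to R$ is continuously differentiable and bounded below.

**A2.** $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

In Lemmas 3.1–3.3, A1 and A2 hold, $G$ is admissible and $G(x)\le f(x_0)$. Since $G\ge f$, every point with $G$-value at most $G(x)$ lies in $\Omega$.

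**Lemma 3.1.** *If $\nabla G(x)^Ts+\frac{\ell}{2}\|s\|^2\le0$, then*
$$G(x+s)\le G(x)+\nabla G(x)^Ts+\frac{\ell}{2}\|s\|^2 .$$

Proof. Assume $s\ne0$, so that $\nabla G(x)^Ts<0$. Let $\tau\in(0,1]$ be maximal such that $G(x+ts)\le G(x)$ on $[0,\tau]$. This segment lies in $\Omega$, so
$$G(x+\tau s)\le G(x)+\tau\nabla G(x)^Ts+\frac{\ell}{2}\tau^2\|s\|^2 .$$
If $\tau<1$, the right side is less than $G(x)$, contrary to maximality. Hence $\tau=1$. $\square$

**Lemma 3.2.** *If Cycle$(G,x,w,m)$ fails, then $y_i\in\Omega$ and $G(x)-w<G(y_i)\le G(x)$ for all $i<m$. Moreover,*

$$\sum_{i<m}t_i<m,\qquad \sum_{i<m}\|p_i\|^2\le\frac{2w}{\ell},\qquad \max_{i\le m}\|d_i\|^2\le\frac{6w}{\ell}. \tag{5}$$

Proof. Step 1 and Lemma 3.1 give, inductively,
$$G(y_i)\le G(u_i)-\frac{t_iw}{m},\qquad G(u_{i+1})\le G(y_i)-\frac{\ell}{2}\|p_i\|^2 .$$
The total decrease is less than $w$. This proves everything except the bound on $d_i$, which follows once we show

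$$\|d_i\|^2\le\frac{4iw}{m\ell}+\sum_{j<i}\|p_j\|^2,\qquad 0\le i\le m. \tag{6}$$

Inequality (6) holds for $i=0$. Suppose it holds for some $i<m$, so that $\ell\|d_i\|^2\le6w$. Since $t_i<m$, the bisection was performed, and it ended with $b-a\le1/(3m)$.

If $\nabla G(y_i)^Td_i<-2w/m$, then $s=(b-a)d_i$ satisfies
$$\nabla G(y_i)^Ts+\frac{\ell}{2}\|s\|^2<(b-a)\Big(-\frac{2w}{m}+3w(b-a)\Big)\le-(b-a)\frac wm .$$
Lemma 3.1 would give $\phi(b)<\phi(a)\le0$, which is false. Therefore $p_i^Td_i\ge-2w/(m\ell)$. Expanding $\|d_i-p_i\|^2$ proves (6) for $i+1$. $\square$

**Lemma 3.3.** *If Cycle$(G,x,w,m)$ fails and $G$ has a $(w,\rho)$-guide on $\{y_0,\dots,y_{m-1}\}$, then $m<\frac{\rho}{4}\sqrt{\ell/w}$.*

Proof. We have $y_i-y_{i-1}=t_id_i-p_{i-1}$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_{i=1}^{m-1}\|y_i-y_{i-1}\|\le m\sqrt{6w/\ell}+\sqrt{2mw/\ell}.$$
Write $\xi_i=\xi(y_i)$. Since $\nabla G(y_i)=\ell(d_i-d_{i+1})$ and $d_0=0$, summation by parts and (2) yield
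$$\begin{aligned}
20mw&\le\ell\sum_{i=0}^{m-1}(d_i-d_{i+1})^T\xi_i\\
&=\ell\sum_{i=1}^{m-1}d_i^T(\xi_i-\xi_{i-1})-\ell\, d_m^T\xi_{m-1}\\
&\le\sqrt{6\ell w}\,\Big(m\sqrt{6w/\ell}+\sqrt{2mw/\ell}+\rho\Big)\\
&\le10mw+\rho\sqrt{6\ell w}.
\end{aligned}$$
The claim follows from $\sqrt6/10<1/4$. $\square$

We define the *size* of a call Region$(F,z,h,e)$ as $A=\sqrt{\ell h}/e$. In Step 2 we then have $m=\lceil8MA\rceil$, and each call made in Step 3(c) has size $A/(2M)$.

**Lemma 3.4.** *Suppose A1 and A2 hold. Consider a call of Region with $F=f$ and $z\in\Omega$, or any call nested in it.*

(1): *Unless interrupted, it returns a point $\hat x$ with $F(\hat x)\le F(z)$ and*
$$F(\hat x)\le F(z)-h\qquad\text{or}\qquad\|\nabla F(\hat x)\|\le e. \tag{7}$$
*If Step 2 was reached, then also $G(\hat x)\le F(z)$.*

(2): *Whether interrupted or not, it uses at most $1+320M^3A$ gradients, including those of nested calls.*

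(3): *Neither it nor a nested call causes an interruption if $M\ge\min\{\beta,A\}$.*

Proof. Step 2 is reached only if $A^2>1/2$, so the depth of nesting is finite. The penalty added there increases $\mu$ in (3) by
$$2h/\Delta^2=\ell/(8A^2)<L/2 .$$
The increase made by the parent call is at least four times smaller. Hence the total is less than $L$, and all penalized functions that occur are admissible.

We prove (1) by induction from smaller to larger sizes, for calls with $F(z)\le f(x_0)$. The returns in Step 1 satisfy (1), the second by Lemma 3.1. In Step 3, neither a cycle nor a nested call increases $G$. Thus nested calls start with $G(x)\le f(x_0)$, and every returned point has $G(\hat x)\le G(z)=F(z)$.

If $\|\hat x-z\|>\Delta$, the penalty exceeds $h$ and the first alternative in (7) holds. It also holds if $G(\hat x)\le G(z)-h$. In the remaining case, $\|\hat x-z\|\le\Delta$ and $\hat x$ came from a nested call that reduced $G$ by less than $w$. By induction $\|\nabla G(\hat x)\|\le e/2$, so
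$$\|\nabla F(\hat x)\|\le e/2+2h/\Delta=e .$$

For (2), every pass through Steps 3–4 that continues reduces $G$ by at least $w$. There are therefore at most $h/w=16M^2$ cycles. There are at most $M$ nested calls. By induction, the number of gradients for $A^2>1/2$ is at most
$$1+16M^2(8MA+1)+M(1+160M^2A)\le1+288M^3A+17M^3\le1+320M^3A .$$
A call ending in Step 1 uses one gradient.

For (3), let $B$ be the ball with center $z$ and radius $\Delta$. In case (c), Lemma 3.2 places all $y_i$ in the band $S(G(x))$. By Lemma 3.3 with $\rho=2\Delta$, the number $G(x)$ is a bend of $(G,B,w)$. These numbers differ by at least $w$ between passes, so $\nu\le\beta$. Thus $M\ge\beta$ excludes interruption.

Finally, suppose $M\ge A$. Since $y_0=x$, a failed cycle gives $\|\nabla G(x)\|^2\le2\ell w\le e^2/8$. The first nested call then returns $x$ immediately, and Step 4 returns as well. Hence $\nu\le1\le M$. $\square$

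**Theorem 3.5.** *Suppose A1 and A2 hold. Algorithm 2.5 stops at a point $\bar x\in\Omega$ with $\|g(\bar x)\|\le\epsilon$. With $D=f(x_0)-f(\bar x)\le D_0$, we have*

$$\|\bar x-x_0\|\le8\sqrt{D/\ell}+16D/\epsilon. \tag{8}$$

*If $\beta<\infty$, the number of gradient evaluations is at most*

$$c_0\,\beta^3\Big(1+\frac{\sqrt{LD}}{\epsilon}\Big), \tag{9}$$

*where $c_0$ is an absolute constant. The number of function values per gradient is $O(\log(2\beta+\sqrt{LD}/\epsilon))$.*

Proof. By (7), $h$ is increased only after $f$ has decreased by at least $h$. Hence $h$, and with it the size $A$ of the outermost call, is bounded. By Lemma 3.4(3), $M$ is doubled only while $M<\min\{\beta,A\}$. So the algorithm stops, and its final parameters satisfy

$$h\le\max\{\epsilon^2/\ell,\,4D\},\qquad A\le\max\{1,\sqrt{8LD}/\epsilon\},\qquad M<2\beta. \tag{10}$$

Every outermost call has $A\ge1$. Together with its termination test, it uses at most $322M^3A$ gradients. The product $M^3A$ at least doubles from one such call to the next, so (10) gives (9). Each gradient is accompanied by $O(\log(2m))$ function values, where $m\le8MA+1$.

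A completed outermost call either leaves $x$ unchanged or reaches Step 2. In the second case, $G(\hat x)\le f(x)$ gives
$$\|\hat x-x\|\le\Delta\sqrt{D/h}=4\sqrt{hD}/\epsilon .$$
The values $\sqrt h$ double between completed calls. Summing and using (10) proves (8). $\square$

If a radius for $\Omega$ is known, another outer loop improves the dependence on $\epsilon$.

**Theorem 3.6.** *Suppose A1 and A2 hold, $\beta<\infty$, $\Omega$ lies in a closed ball $B$ of radius $R$, and $0<\epsilon<2LR$. Put $e_j=2^j\epsilon$, and let $J$ be the least index with $e_J\ge2LR$. Starting with $x=x_0$, $j=J$ and $M=1$, repeatedly call Region$(f,x,Re_j,e_j)$ and proceed as follows.*

- *After an interruption, double $M$.*
- *Otherwise replace $x$ by the output. Decrease $j$ by one if $\|g(x)\|\le e_j$, and increase it by one if not.*

*Then $j$ reaches $-1$, so that $\|g(x)\|\le\epsilon$, within $c_1\beta^4\sqrt{LR/\epsilon}$ gradient evaluations, where $c_1$ is an absolute constant.*

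Proof. The compact set $\Omega$ contains a global minimizer. Hence $\|g\|\le2LR$ on $\Omega$, and $j$ never exceeds $J$.

Fix $j\ge1$ and put $w=Re_j/2$. At a move from $j$ to $j-1$, every vector $\xi$ of norm at most $2R$ satisfies $g(x)^T\xi\le4w$. Thus $f(x)$ is a bend of $(f,B,w)$. Between two such moves there is a move from $j-1$ to $j$, which by (7) reduces $f$ by at least $Re_{j-1}=w$. So there are at most $\beta$ moves from $j$ to $j-1$, and at most $\beta$ moves back.

It follows that at most $2\beta$ calls are completed at each index. Their sizes are $A_j=2^{-j/2}\sqrt{\ell R/\epsilon}\ge1/\sqrt2$, and $M<2\beta$. By Lemma 3.4(2), their total cost is $O(\beta^4A_0)$. Interrupted calls have distinct values $M=1,2,4,\dots$ below $\beta$, and together they cost $O(\beta^3A_0)$. $\square$

It remains to bound $\beta$. Fix a polynomially bounded o-minimal structure on the real field, and call its sets and maps *definable*. The main examples are the semi-algebraic sets and the globally subanalytic sets. The latter include the graphs of analytic functions restricted to compact boxes. We use the following standard facts (see [8, 9]).

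**F1.** Sets described by first-order formulas in definable data are definable. From a definable family of nonempty sets one can choose an element as a definable function of the parameter.

**F2.** Each member of a definable family of subsets of $R$ is a union of points and intervals whose number is bounded over the family. A definable function of one variable is $C^1$ outside a finite set.

**F3.** Every definable function of one variable is $O(T^r)$ as $T\to\infty$, for some $r$.

Consider a family of pairs $(f_a,\Omega_a)$, where $f_a:R^n\to R$ is $C^1$, $\Omega_a\subset R^n$, and $a$ is a finite-dimensional parameter. We call the family *tame* if
$$\{(a,x,f_a(x),\nabla f_a(x)):x\in\Omega_a\}$$
is definable. A single pair is a special case. In particular, $(f,\Omega)$ is tame if $f$ is semi-algebraic, or if $f$ is real analytic and $\Omega$ is compact.

We also need the following case of [11, Theorem 1.1].

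**Lemma 3.7** (Fefferman and Shvartsman). *For each $n$ there is $\gamma=\gamma(n)\ge1$ with the following property. Let $S$ be a metric space, and let $K(x)\subset R^n$ be nonempty, compact and convex for every $x\in S$. Suppose that on every subset of at most $2^n$ points, $K$ has a selection with Lipschitz constant at most $1/\gamma$. Then $K$ has a $1$-Lipschitz selection on $S$.*

By this lemma, every bend has a witness consisting of $2^n$ points. The idea of the next proof is to move these points with the level $v$ and use their velocities as a guide.

**Theorem 3.8.** *The bending numbers of the members of a tame family have a common finite bound.*

Proof. Put $N=2^n$. Let $\pi$ collect the parameter $a$, the parameters $\mu,z,c$ in (3), the center and radius $\Delta$ of $B$, and $w$. Call $v$ *obstructed* for $\pi$ if there are points $X_1,\dots,X_N\in S(v)$, not necessarily distinct, for which no vectors $\xi_1,\dots,\xi_N$ satisfy

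$$\|\xi_i\|\le2\Delta,\qquad \nabla G(X_i)^T\xi_i\ge20w,\qquad \|\xi_i-\xi_j\|\le\frac{\|X_i-X_j\|}{\gamma}\qquad\text{for all } i,j. \tag{11}$$

If $v$ is not obstructed, the sets
$$K(x)=\{\xi:\|\xi\|\le2\Delta,\ \nabla G(x)^T\xi\ge20w\},\qquad x\in S(v),$$
satisfy the hypotheses of Lemma 3.7, and a guide exists. Hence every bend is obstructed.

By F1 and F2, the obstructed levels for each $\pi$ form at most $q$ points and intervals, with $q$ independent of $\pi$. We claim that these intervals have length at most $T_0w$, with $T_0$ independent of $\pi$. The claim gives $\beta\le q(T_0+1)$ and proves the theorem.

Suppose the claim is false. By F1, we can choose, definably in $T>0$, a parameter $\pi(T)$ and an open interval $I_T$ of obstructed levels of length $Tw$. We can also choose witnesses $X_i(T,v)$ definably for $v\in I_T$. Let $X_0$ be the center of $B$, which does not depend on $v$. Below, $G$, $w$ and $\Delta$ belong to $\pi(T)$, and primes denote derivatives in $v$.

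Put $\lambda=1/(40\gamma)$. Let $\psi$ range over the coordinates of the differences $X_i-X_j$, $0\le i<j\le N$. By F2, there is an integer $q_1$, independent of $T$, such that removing finitely many points splits $I_T$ into at most $q_1$ open intervals with the following properties. On each interval all $X_i$ are $C^1$, and each of the functions

$$\psi,\qquad w|\psi'|-\lambda|\psi|,\qquad (G\circ X_i)'-\tfrac12\quad(1\le i\le N)$$

is everywhere positive, everywhere zero or everywhere negative. One of these intervals, say $I$, has length at least $Tw/q_1$.

Let $T>2q_1$, so that $I$ is longer than $2w$. By (4), $G(X_i(v))-v$ stays in $[-w,0]$. Its derivative therefore cannot be less than $-1/2$ throughout $I$. Consequently

$$\nabla G(X_i)^TX_i'\ge\tfrac12\quad\text{on } I,\qquad 1\le i\le N. \tag{12}$$

Suppose that $w|\psi'|\le\lambda|\psi|$ on $I$ for every $\psi$. Fix $v\in I$ and set $\xi_i=40wX_i'(v)$. Then
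$$\|\xi_i-\xi_j\|\le\frac{\|X_i-X_j\|}{\gamma},\qquad \|\xi_i\|\le\frac{\|X_i-X_0\|}{\gamma}\le\Delta .$$
Together with (12), this gives (11), contrary to the choice of the witnesses.

Thus some $\psi$ satisfies $w|\psi'|>\lambda|\psi|$ throughout $I$. This function is not identically zero on $I$, so it has no zero there. We have shown that for every $T>2q_1$ there are a coordinate function $\psi$ and an interval $[v_1,v_2]\subset I_T$ such that

$$v_2-v_1=\frac{Tw}{2q_1},\qquad \psi\in C^1,\quad\psi\ne0,\quad w|\psi'|>\lambda|\psi|\quad\text{on }[v_1,v_2]. \tag{13}$$

Condition (13) is definable. By F1, the index of $\psi$ and the endpoints $v_1,v_2$ can be chosen definably in $T$. Hence
$$Q(T)=\max\left\{\left|\frac{\psi(T,v_2)}{\psi(T,v_1)}\right|,\ \left|\frac{\psi(T,v_1)}{\psi(T,v_2)}\right|\right\}$$
is definable. On $[v_1,v_2]$, the derivative of $\log|\psi|$ is continuous and exceeds $\lambda/w$ in absolute value. Integration gives $Q(T)\ge\exp(\lambda T/(2q_1))$, which contradicts F3. $\square$

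We can now state the main result. A function $f:R^n\to R$ has *format* $(n,s,d)$ if its graph is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $d$.

**Theorem 3.9.** *For every $(n,s,d)$ there is a constant $C$ with the following property. Let $f$ have format $(n,s,d)$ and satisfy A1 and A2. Then, for every $\epsilon>0$, Algorithm 2.5 finds a point with $\|g\|\le\epsilon$ within*

$$C\Big(1+\frac{\sqrt{LD_0}}{\epsilon}\Big) \tag{14}$$

*gradient evaluations, with at most $C\log(2+\sqrt{LD_0}/\epsilon)$ function values per gradient. If $\Omega$ lies in a ball of radius $R$ and $\epsilon<2LR$, the method of Theorem 3.6 uses at most $C\sqrt{LR/\epsilon}$ gradients.*

*The same bounds hold for a real analytic $f$ with compact $\Omega$, with $C$ depending on $f$ and $x_0$.*

Proof. There are finitely many Boolean combinations of sign conditions on $s$ polynomials. For each of them, the coefficients that describe the graph of a $C^1$ function on $R^n$ form a semi-algebraic set, by F1. The gradient is a semi-algebraic function of these coefficients and $x$. Thus all $C^1$ functions of the given format, with $\Omega_a=R^n$, form a tame family. In the analytic case, the single pair $(f,\Omega)$ is tame. Now apply Theorems 3.8, 3.5 and 3.6. $\square$

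Next we consider convergence rates. Assume $g(x_0)\ne0$ and put $\epsilon_j=2^{-j}\|g(x_0)\|$. The *restarted method* computes $x_j$ by running Algorithm 2.5 from $x_{j-1}$ with tolerance $\epsilon_j$. Let $x(k)$ be the latest point $x_j$ available after $k$ gradient evaluations.

Recall that $\theta$ is a *Łojasiewicz exponent* at $x^*$ if $|f(x)-f(x^*)|^\theta\le c\|g(x)\|$ near $x^*$, for some $c>0$.

**Theorem 3.10.** *Suppose A1 and A2 hold and $(f,\Omega)$ is tame.*

(1): *If $\|g\|^2\ge2\sigma(f-f_*)$ on $\Omega$ for some $\sigma>0$, then each $x_j$ costs at most $c_0\beta^3(1+\sqrt{2L/\sigma})$ further gradients, and $f(x_j)-f_*\le\epsilon_j^2/(2\sigma)$.*

(2): *If $\Omega$ is compact, then $x_j$ converges to a stationary point $x^*$, which has a Łojasiewicz exponent in $[1/2,1)$. For any such exponent $\theta>1/2$,*

$$f(x(k))-f(x^*)=O\big(k^{-2/(2\theta-1)}\big),\qquad \|g(x(k))\|=O\big(k^{-2\theta/(2\theta-1)}\big). \tag{15}$$

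*For $\theta=1/2$ both quantities converge R-linearly. In every case both are $o(k^{-2})$.*

Proof. Put $\delta_j=f(x_{j-1})-f(x_j)\ge0$. The level sets shrink, so the same $L$ and the same finite $\beta$ serve for all restarts.

In case (1), $f(x_j)-f_*\le\epsilon_j^2/(2\sigma)$ for all $j\ge0$. Hence $\delta_j\le2\epsilon_j^2/\sigma$, and (9) gives the cost.

In case (2), $f(x_j)$ decreases to a limit $f_\infty$. Since $x_1\ne x_0$, (8) gives $f_\infty<f(x_0)$. Apply the Łojasiewicz inequality for polynomially bounded structures (see [19]) on the bounded open set $\{f<f(x_0)\}$. It provides $c>0$ and $\theta\in[1/2,1)$ such that $|f-f_\infty|^\theta\le c\|g\|$ at all points of this set where $|f-f_\infty|$ is small. Therefore

$$\delta_j\le f(x_{j-1})-f_\infty=O(\epsilon_j^{1/\theta}). \tag{16}$$

By (8),
$$\|x_j-x_{j-1}\|=O\big(\epsilon_j^{1/(2\theta)}+\epsilon_j^{(1-\theta)/\theta}\big).$$
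This is summable, so $x_j$ converges to a point $x^*$. We have $g(x^*)=0$, and $\theta$ is an exponent at $x^*$.

Because the sequence converges, (16) holds for every Łojasiewicz exponent $\theta\in[1/2,1)$ at $x^*$. By (9), restart $j$ costs $O(\epsilon_j^{-(2\theta-1)/(2\theta)})$ gradients. For $\theta=1/2$ this cost is bounded, which gives R-linear convergence. For $\theta>1/2$ the bounds grow geometrically. If $x(k)=x_j$, restart $j+1$ is unfinished, so
$$k=O\big(\epsilon_j^{-(2\theta-1)/(2\theta)}\big).$$
Together with $\|g(x_j)\|\le\epsilon_j$ and (16), this proves (15). Both decay exponents exceed $2$ because $\theta<1$. $\square$

The restarted method does not need to know $\sigma$, $\theta$, $\beta$ or $f_*$.

## 4. Examples and a Dimension-free Bound

The examples in this section are analytical. We report no numerical experiments.

**Example 4.1.** Consider Rosenbrock's function
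$$f(a,b)=(1-a)^2+\kappa(b-a^2)^2,\qquad\kappa\ge1,\qquad x_0=(-1,1).$$
On $\Omega$ we have $|a|\le3$ and $|b-a^2|\le2$, so $L=O(\kappa)$. The components of the gradient satisfy $g_2=2\kappa(b-a^2)$ and $2(1-a)=-g_1-2ag_2$. Hence $f\le10\|g\|^2$ on $\Omega$. The format does not depend on $\kappa$. By Theorems 3.8 and 3.10, $O(\sqrt\kappa\log(1/\epsilon))$ gradients suffice for $\epsilon\le1/2$, uniformly in $\kappa$.

**Example 4.2.** Let $P_0,\dots,P_r$ be fixed polynomials and
$$f=P_0+\kappa\sum_{i=1}^r\max\{0,P_i\}^2,\qquad\kappa\ge1 .$$
Suppose that $P_i(x_0)\le0$ for $i\ge1$ and that $\{P_0\le P_0(x_0)\}$ lies in a ball of known radius. This ball contains $\Omega$, and $L=O(\kappa)$. Theorem 3.9 gives $O(\sqrt{\kappa/\epsilon})$ gradients for small $\epsilon$, uniformly in $\kappa$. No constraint qualification is needed. In general $f$ is not twice differentiable, so bounds that require a Lipschitz Hessian do not apply.

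A conic function is a quadratic composed with a collinear scaling (see [7]). The inner cycle also handles convex functions composed with more general changes of variables, and here the constants do not depend on the dimension.

**Theorem 4.3.** *Suppose A1 and A2 hold. Suppose that, for known $\Lambda\ge1$ and $\rho>0$, there is a $\Lambda$-Lipschitz map $\xi$ on $\Omega$ with*
$$\|\xi\|\le\rho,\qquad g^T\xi\ge f-f_* .$$
*Starting with $x=x_0$ and $w=L\rho^2/\Lambda$, repeatedly run Cycle$(f,x,w,m)$ with $m=\lceil\frac{\rho}{4\Lambda}\sqrt{\ell/w}\rceil$. Accept the output after a success, and halve $w$ after a failure. For $0<\epsilon\le L\rho^2/2$, this gives $f(x)-f_*\le\epsilon$ within*
$$O\Big(\sqrt{\Lambda L\rho^2/\epsilon}+\Lambda\log(L\rho^2/\epsilon)\Big)$$
*gradient evaluations, with an absolute constant.*

Proof. If $f(x)-f_*\ge21\Lambda w$, then $\xi/\Lambda$ is a $(w,\rho/\Lambda)$-guide on the points with values in $[f(x)-w,f(x)]$. By Lemmas 3.2 and 3.3, the cycle succeeds. Thus a failure implies $f(x)-f_*<21\Lambda w$, and at most $42\Lambda$ successes occur for the next value of $w$.

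Initially, Lemma 3.1 gives $D_0\le\rho\|g(x_0)\|\le\rho\sqrt{2\ell D_0}$, so $D_0\le4\Lambda w$. Hence every value of $w$ is used for $O(\Lambda)$ cycles. The target is reached by the first failure with $w\le\epsilon/(21\Lambda)$. Summing the cycle lengths over the geometric sequence of values of $w$ gives the bound. $\square$

For instance, let $f=H\circ\Phi$ near $\Omega$, where $\Phi$ is a diffeomorphism with Jacobian $\Phi'$, and $H$ is differentiable and convex on an open convex set containing $\Phi(\Omega)$. If $x^*$ minimizes $f$, then
$$\xi(x)=\Phi'(x)^{-1}\big(\Phi(x)-\Phi(x^*)\big)$$
satisfies $g^T\xi\ge f-f_*$.

Suppose that on $\Omega$ the map $\Phi$ is $a_1$-Lipschitz, $\|(\Phi')^{-1}\|\le a_2$, the map $(\Phi')^{-1}$ is $a_3$-Lipschitz, and $\|\Phi-\Phi(x^*)\|\le r$. Then Theorem 4.3 applies with
$$\rho=a_2r,\qquad \Lambda=\max\{1,\ a_1a_2+a_3r\}.$$
The order is $\epsilon^{-1/2}$, and $\Phi$ is never evaluated. The corresponding bound for gradient methods in [10], which assumes less about $\Phi$, has order $\epsilon^{-1}$ up to a logarithm.

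## 5. Conclusions

We have given a nested trust region method that attains the accelerated orders of convex optimization on nonconvex semi-algebraic functions that are bounded below and have Lipschitz gradient. Its constant is uniform over all functions of a given format. The same orders hold for real analytic functions with a compact level set, with a constant depending on the function and the starting point.

Since convex functions have $\beta\le21$, the lower bound in [4] applies to the class $\beta\le21$ in unrestricted dimension. On that class, the method is optimal among deterministic first-order methods up to the logarithmic number of function values per gradient. We do not claim optimality for a fixed format. A polynomial of known degree can be recovered by interpolation, and higher-order methods can exploit additional smoothness.

The bound on $\beta$ in Theorem 3.8 is not explicit and may grow very quickly with the dimension and degree. Its proof uses polynomial boundedness, so it gives no uniform constant for general families involving the unrestricted exponential function. Explicit estimates of $\beta$ for structured problems, and versions of the inner cycle that use conic or second-order models, remain open.
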